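\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pts}{\mathsf{P}}
\newcommand{\Inst}{\mathcal{I}}
\newcommand{\dem}{\mathsf{d}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Well-Behaved Planar Shapes of Subquadratic Union Complexity:\\
Almost Linear Unions and Constant-Factor Unweighted Multi-Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study families of well-behaved shapes in the plane: compact shapes in
general position, each bounded by $O(1)$ $x$-monotone arcs, with $O(1)$
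crossings between any two boundaries. Let $\U(n)$ bound the complexity of the
union of any $n$ of the shapes. The known framework for geometric set cover and
multi-cover gives an $O(1+\log(\U(\opt)/\opt))$ approximation, which is a
constant only if $\U$ is linear. We show that $\U(n)=o(n^2)$ is enough. Under
this assumption, minimum cardinality multi-cover with arbitrary demands has an
$O(1)$ approximation in expected polynomial time. We also prove a gap theorem
for the same shapes. If $\U(n)=o(n^2)$, then the union of any $n$ of them has
complexity $O(n\,\alpha_i(n))$ for every fixed $i$, where $\alpha_2=\log$,
$\alpha_3=\log^*,\ldots$ is the inverse Ackermann hierarchy. Both results
require only that the family contain no $t\times t$ grid, for some constant
$t$.
\end{abstract}

\section{Introduction}

An instance of geometric \emph{set multi-cover} consists of a finite point set
$\Pts$, a finite family $\F$ of shapes, and an integer demand $\dem(p)$ for
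every $p\in\Pts$. The task is to select as few shapes as possible, each at most
once, so that every point $p$ lies in at least $\dem(p)$ selected shapes. Set
cover is the case of unit demands. For arbitrary set systems the greedy
algorithm has ratio $1+\ln|\Pts|$ \cite{Vaz01}. A basic question is which
geometric assumptions bring the ratio down to a constant.

The standard answer is phrased in terms of the \emph{union complexity} $\U(n)$,
the largest complexity of the union of $n$ of the shapes. Clarkson \cite{Cla93}
and Br\"onnimann and Goodrich \cite{BG95} connected set cover to $\eps$-nets.
Clarkson and Varadarajan \cite{CV07} obtained small nets from bounds on $\U$,
and Aronov, Ezra and Sharir \cite{AES10} improved their size. Chekuri, Clarkson
and Har-Peled \cite{CCH12} extended this line of work to arbitrary demands.
They clustered the points by a shallow cutting built from a fractional
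solution, and obtained the ratio $O(1+\log(\U(\opt)/\opt))$. Quasi-uniform
sampling gives analogous ratios when the shapes have costs
\cite{Var10,CGKS12,BP16}. For non-piercing regions, Raman and Ray \cite{RR22}
gave a $(2+\eps)$ approximation for multi-cover.

These methods give a constant ratio when the union complexity is linear, or
when the family splits into a constant number of families with this property;
see \cite{BCM26} for a recent overview. Natural families fail this test. The
union of $n$ fat triangles can have complexity $\Omega(n\alpha(n))$, where
$\alpha$ is the inverse Ackermann function, as follows from the construction of
Wiernik and Sharir \cite{WS88}.

Upper bounds on $\U$ have themselves been proved one family at a time, for
example for pseudo-disks \cite{KLPS86} and fat triangles \cite{MPSSW94}; see
the survey \cite{APS08}. Aronov, de Berg, Ezra and Sharir \cite{ABES14} proved
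the bounds $O(n\log^* n)$ for fat triangles and $n2^{O(\log^* n)}$ for locally
fat shapes of constant description complexity. The resulting approximation
ratios are $O(\log\log^*\opt)$ and $O(\log^*\opt)$.

\paragraph{Our results.}
The usual example of a quadratic union is a grid of $t$ horizontal and $t$
vertical strips. We show that in the plane it is enough to exclude this one
configuration. Consider well-behaved planar shapes in general position that
contain no $t$-grid, for a constant $t$ (see Section~\ref{sec:notation} for the
definitions). Every class of well-behaved shapes with $\U(n)=o(n^2)$ qualifies.
We prove the following.
\begin{itemize}
\item The union of any $n$ of the shapes has complexity $O(n\,\alpha_i(n))$ for
every fixed $i$ (Theorem~\ref{thm:union}). Hence the union complexity of a
class of well-behaved families that is closed under taking subfamilies is
either $\Theta(n^2)$ or almost linear. Growth rates such as $n^{4/3}$,
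$n\log n$ and $n\log^* n$ do not occur.

\item Minimum cardinality multi-cover, with arbitrary demands, has an $O(1)$
approximation in expected polynomial time (Theorem~\ref{thm:cover}).
\end{itemize}

Fat triangles show that the first bound cannot be made linear. They also show
that the second result cannot be improved to a PTAS unless
$\mathrm{P}=\mathrm{NP}$ \cite{Har09}. Unlike the guarantee of \cite{CCH12},
ours is relative to the integral optimum, and not to the value of the natural
LP.

The first result has a known counterpart for curves. Fox and Pach \cite{FP08}
used separators to show that a $K_{t,t}$-free intersection graph of curves,
with $O(1)$ crossings per pair, has linearly many edges. That theorem does not
apply here, since all our shapes may cross one another inside their union. Our
way of climbing the inverse Ackermann hierarchy is modeled on the analysis of
Davenport--Schinzel sequences \cite{HS86,Niv10}. The idea of clustering a
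multi-cover instance by a shallow cutting of a fractional solution is taken
from \cite{CCH12}.

\section{Preliminaries}

\subsection{Problem statement and notation}
\label{sec:notation}

\begin{defn}
A finite family $\F$ of planar shapes is \emph{well behaved}, with parameter
$s$, if the following hold. Each shape is a compact region bounded by disjoint
closed Jordan curves, which together consist of at most $s$ $x$-monotone
\emph{arcs}. Any two boundaries meet in at most $s$ points. Finally, the family
is in general position: boundaries meet only in proper crossings interior to
arcs, no point is on three boundaries, and distinct arc endpoints and crossings
have distinct $x$-coordinates.
\end{defn}

For the algorithm we assume, as usual, that the primitive operations needed to
build vertical decompositions and to locate points in them take polynomial
time. This is the case for algebraic arcs of constant degree.

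A \emph{union vertex} of a subfamily is a crossing of two of its boundaries
that lies in no third shape of the subfamily. Let $\U(n)$ be $n$ plus the
largest number of union vertices of a subfamily of at most $n$ shapes. For real
$y>0$, put
\[
\psi(y)=\max_{1\le n\le\lceil y\rceil}\U(n)/n .
\]

\begin{defn}
A \emph{$t$-grid} is a pair of disjoint subfamilies $A,B$, of $t$ shapes each,
such that for all $a\in A$ and $b\in B$ some crossing of $\partial a$ and
$\partial b$ is a union vertex of $A\cup B$.
\end{defn}

If $\U(2t)<t^2$ then there is no $t$-grid. \emph{From now on, $\F$ is well
behaved with parameter $s$ and has no $t$-grid, where $t\ge 2$.} Both
properties pass to subfamilies. Constants depend on $s$ and $t$, and on the
index $i$ of the hierarchy where one appears, but never on $\F$. The letters
$c$ and $C$ denote constants that may change from line to line.

Join two shapes of a subfamily if they form one of its union vertices. This
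graph has no $K_{t,t}$, so the K\H{o}v\'ari--S\'os--Tur\'an theorem
\cite{KST54} gives
\begin{equation}
\psi(y)=O\bigl(y^{1-1/t}\bigr)\qquad\text{for } y\ge1. \label{eq:kst}
\end{equation}

A \emph{weighting} gives every shape $o$ a weight $x_o\in[0,1]$; we write $W$
for the total weight. The \emph{depth} of a point is the total weight of the
shapes containing it. Shapes are closed, so the points of depth greater than a
given number form a closed set. A \emph{subarc} is a connected part of an arc.
Its \emph{owner} is the shape that it bounds, and its weight is the weight of
its owner.

Logarithms are to base $2$. We set $\alpha_2(y)=\lceil\log y\rceil$, and let
$\alpha_{i+1}(y)$ be the number of times that $\alpha_i$ must be applied to $y$
to reach a value at most $1$.

\subsection{LP relaxation}

The natural relaxation of multi-cover is
\begin{equation}
\min\sum_{o\in\F}x_o\quad\text{subject to}\quad
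\sum_{o\ni p}x_o\ge\dem(p)\ \ \forall p\in\Pts,\qquad x\in[0,1]^{\F}.
\label{eq:lp}
\end{equation}
A feasible $x$ is thus a weighting in which the depth of each point is at least
its demand. All instances are assumed to be feasible. The \emph{size} of an
instance is $|\Pts|+|\F|$, and $\opt$ is its integral optimum. The integrality
gap of \eqref{eq:lp} is at most $1+\ln|\Pts|$ \cite{Vaz01}.

\subsection{Shallow cuttings and their divisions}

We need Matou\v{s}ek's shallow cuttings \cite{Mat92}, in the version for
weighted shapes of \cite[Theorem 5.1]{CCH12}. In the plane, with the crossing
weight and the depth of the same order, it reads as follows.

\begin{lemma}[\cite{Mat92,CCH12}]\label{lem:cutting}
There is a constant $c_0\ge1$ such that, for every weighting and every $k\ge1$,
one can compute in expected polynomial time $O(\U(\lceil W/k\rceil))$ closed
vertical pseudo-trapezoids with disjoint interiors that cover all points of
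depth at most $k$, and each of which meets shapes of total weight at most
$c_0k$.
\end{lemma}

We call this a \emph{$k$-cutting}, and its pseudo-trapezoids \emph{cells}.
Taking the cells closed is harmless: by general position only $O(1)$ shapes
touch a cell without meeting its interior, and each weighs at most $1\le k$.
For $k=O(W)$ the number of cells is $O(\psi(W/k)\,W/k)$. The intersection of an
arc with a cell has $O(1)$ components.

\begin{lemma}\label{lem:division}
Let $\Cut$ be a cutting with at most $Y$ cells. Suppose that the cells carry
nonnegative loads of total at most $A$, and let $r\ge1$. In polynomial time one
can cover $\Cut$ by $O(1+Y/r)$ subsets, called \emph{regions}, and classify the
cells of each region as \emph{border} or \emph{inner}, so that the following
hold.
\begin{enumerate}[(i)]
\item A region has $O(r)$ cells and $O(\sqrt r)$ border cells. Summed over all
regions, the number of border cells is $O(Y/\sqrt r)$.
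\item The inner cells of a region belong to no other region, and their total
load is $O(rA/Y)$.
\item If a connected set $X\subseteq\bigcup\Cut$ meets a cell of a region
$\Gamma$, but no border cell of $\Gamma$, then all the cells that $X$ meets are
inner cells of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r\ge Y$, take one region with no border cells. Otherwise, form the planar
graph whose vertices are the cells and their corners, with each corner joined
to the cells containing it. Two cells that touch have a common neighbor, and a
corner has degree $O(1)$. To a cell of load $a$, attach $\lfloor aY/A\rfloor$
pendant vertices. The graph has $O(Y)$ vertices.

By Frederickson's $r$-division theorem \cite{Fre87}, this graph is the union of
$O(Y/r)$ subgraphs, each with $O(r)$ vertices, of which $O(\sqrt r)$ are shared
with other subgraphs. The cells of a subgraph form a region. Such a cell is
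border if it is shared, or is adjacent to a shared corner. This gives (i). The
pendant vertices of an inner cell lie in its subgraph, which gives (ii).
Finally, an inner cell of $\Gamma$ touches only cells of $\Gamma$. So the set
$X$ in (iii) is covered by two disjoint closed sets: the union of the inner
cells of $\Gamma$, and the union of the cells outside $\Gamma$. It meets the
first, and therefore misses the second.
\end{proof}

\section{The union of shapes without a grid}

The goal of this section is the gap theorem.

\begin{theorem}\label{thm:union}
Fix $s$, $t$ and $i\ge2$. If a family of $n$ planar shapes is well behaved with
parameter $s$ and has no $t$-grid, then its union has $O(n\,\alpha_i(n))$
vertices.
\end{theorem}

\paragraph{Geometric intuition.}
Walk along a boundary and watch the depth. Suppose that for many boundaries it
goes from shallow to deep and back many times. A small sample of the shapes
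covers most deep points, so many of these boundaries pass through the same
sequence of sampled shapes, and come out into shallow territory in between.
This produces a grid. Hence the shallow points of a typical boundary lie on
$O(1)$ subarcs that never get deep. These subarcs live in a shallow cutting,
which is a planar map and has small separators. We can therefore break the
shallow part of the arrangement into small clusters, so that a typical shape
takes part in only $O(1)$ of them. The main work is to bring the threshold for
``deep'' very close to the threshold for ``shallow''.

\subsection{Runs and labels}

\begin{defn}
Fix a weighting and numbers $1\le\Lambda\le D$. A \emph{$(K,\Lambda,D)$-run} is
a closed subarc with $K+1$ \emph{marks}. These are points of depth at most
$\Lambda$, including the two ends, that split the subarc into $K$ \emph{links}.
Each link must contain a point of depth greater than $D$. A \emph{system} of
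runs is a finite set of runs in which runs on the same arc have disjoint
relative interiors. Its weight is the sum of the weights of its runs.
\end{defn}

\begin{defn}
A nondecreasing function $f\colon[0,\infty)\to[1,\infty)$ is \emph{admissible}
if there are constants $K\ge 2$ and $\eta>0$ with the following property. For
every weighting, every $\Lambda\ge1$ and every $D\ge\Lambda f(W/\Lambda)$, each
system of $(K,\Lambda,D)$-runs has weight at most $W(\Lambda/D)^{\eta}$.
\end{defn}

In statements about an admissible function, constants may also depend on the
function and on its $K$ and $\eta$.

Set $L=2st^3$. A \emph{label} of an $(L,\Lambda,D)$-run is a sequence
$(h_1,\ldots,h_L)$ of shapes such that $h_j$ meets the $j$th link from the
left, and contains none of the marks. The next lemma is where we use the
absence of grids.

\begin{lemma}\label{lem:label}
In a system of $(L,\Lambda,D)$-runs, the runs that have a given label weigh
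$O(\Lambda)$ in total.
\end{lemma}

\begin{proof}
Let the runs with label $(h_1,\ldots,h_L)$ have total weight $\omega$, and
suppose that $\omega>t^2s(L+1)\Lambda$. Each of them crosses $\partial h_1$ in
its relative interior, so a shape owns at most $s$ of them.

Draw $t$ of these runs, $\gamma_1,\ldots,\gamma_t$, independently and with
probabilities proportional to their weights. Let $o_1,\ldots,o_t$ be their
owners. The shapes containing a mark of $\gamma_a$ weigh at most
$(L+1)\Lambda$. So for $b\neq a$, the probability that $o_b$ contains a mark of
$\gamma_a$ is at most $s(L+1)\Lambda/\omega<1/t^2$. Fix a choice for which this
happens for no pair. An owner contains its own marks, so the $o_a$ are distinct
from each other and from all the $h_j$.

The shape $h_j$ meets the $j$th link of $\gamma_a$ but avoids its ends. Thus
$\partial h_j$ crosses this link at some point $v_{a,j}$. For the same reason,
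any shape that contains no mark of $\gamma_a$ meets at most $s$ links of
$\gamma_a$.

Now draw $j_1,\ldots,j_t$ independently and uniformly from $\{1,\ldots,L\}$.
For $a'\ne a$, the point $v_{a,j_b}$ lies in $o_{a'}$ with probability at most
$s/L$. For $b'\neq b$, conditioning on $j_{b'}$ shows that it lies in
$h_{j_{b'}}$ with probability at most $s/L$. There are fewer than $2t^3=L/s$
such events, so for some choice none of them occurs. The shapes $h_{j_b}$ are
then distinct, because $v_{a,j_b}\in h_{j_b}$. Together with $o_1,\ldots,o_t$
they form a $t$-grid, a contradiction.
\end{proof}

\begin{lemma}\label{lem:base}
For a large enough constant $C$, the function $f_0(y)=C(1+y)^{1-1/(2L)}$ is
admissible.
\end{lemma}

\begin{proof}
We take $K=L$ and $\eta=1/2$. Put $y=W/\Lambda$ and $u=D/\Lambda\ge f_0(y)$. We
may assume $W>D$, since otherwise there are no runs. Each link of a run has a
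point of depth greater than $D$. The shapes that contain this point and none of
the marks weigh at least $D-(L+1)\Lambda\ge D/2$.

Draw $m=\lceil (2W/D)\ln(2L)\rceil$ shapes independently, with probabilities
proportional to their weights. A given run has a label made of drawn shapes
with probability at least $1/2$. So for some outcome, runs carrying at least
half of the weight of the system have such a label. There are at most $m^L$ of
these labels. By Lemma~\ref{lem:label} the system weighs
$O(\Lambda m^L)=O(Wy^{L-1}u^{-L})$. This is at most $Wu^{-1/2}$ for large $C$,
since $u^{L-1/2}\ge C^{L-1/2}y^{L-1}$.
\end{proof}

We also need a weak bound that holds even when $D/\Lambda$ is a constant.

\begin{lemma}\label{lem:crude}
Every system of $(1,\Lambda,c_0\Lambda)$-runs has weight
$O(\psi(W/\Lambda)\,W)$.
\end{lemma}

\begin{proof}
We may assume $W>\Lambda$. Take a $\Lambda$-cutting. Each run starts in some
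cell $\Delta$, and leaves it, as the depth in $\Delta$ is at most $c_0\Lambda$.
So the run contains an endpoint of a component of the intersection of its arc
with $\Delta$. Such an endpoint is on at most two runs of that arc. Each of the
$O(\psi(W/\Lambda)W/\Lambda)$ cells therefore accounts for weight $O(\Lambda)$.
\end{proof}

\subsection{From runs to union complexity}

Consider the points of depth at most $D$ on an arc. A component of this set is
a \emph{$(\Lambda,D)$-stretch} if it contains a point of depth at most
$\Lambda$.

\begin{lemma}\label{lem:stretch}
If $f$ is admissible, $\Lambda\ge 1$ and $D\ge\Lambda f(W/\Lambda)$, then the
$(\Lambda,D)$-stretches have total weight $O(W)$.
\end{lemma}

\begin{proof}
On an arc with $q\ge1$ stretches, pick a point of depth at most $\Lambda$ in
each. These points are the marks of $\lfloor(q-1)/K\rfloor\ge q/K-1$
consecutive $(K,\Lambda,D)$-runs. Over all arcs we get a system, whose weight
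is at most $W$. The arcs weigh at most $sW$, so the stretches weigh at most
$K(s+1)W$.
\end{proof}

\begin{lemma}\label{lem:recurrence}
If $f$ is admissible and $n\ge2f(n)$, then
\[
\U(n)/n\le C\,\psi\bigl(C\,f(n)\,\psi(n/f(n))\bigr).
\]
\end{lemma}

\begin{proof}
Take a subfamily of at most $n$ shapes, and give them unit weights. Put
$\Lambda=2$, $D=2f(n)$ and $\varphi=\psi(n/f(n))$. By Lemma~\ref{lem:stretch}
there are $O(n)$ stretches. A union vertex has depth $2$, so it lies on a
stretch of each of its two shapes.

A $D$-cutting covers all the stretches and has at most $Y=c\varphi n/D$ cells.
By \eqref{eq:kst} we have $\varphi^2\le Y$ if $c$ is large. Let every stretch
add one to the load of one cell that it meets, and apply
Lemma~\ref{lem:division} with $r=\varphi^2$. There are $O(n/(D\varphi))$
regions. A stretch that meets a region either meets one of its border cells, or
is counted in the load of its inner cells. So the stretches meeting a region
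have
\[
O(\sqrt r\,D+rn/Y)=O(D\varphi)
\]
owners. A union vertex lying in the region is also a union vertex of these
owners. Summing over the regions, there are $O(n\,\psi(CD\varphi))$ union
vertices.
\end{proof}

\subsection{Improving an admissible function}

Let $f$ be admissible, and put $g(w)=f(w^{1+1/(4L)})$. Suppose that there is a
constant $w_0$ with $g(w)\le w/2$ for all $w\ge w_0$. Let $J_f(y)$ be the least
$J\ge1$ for which $J$ applications of $g$ take $y$ to a value at most $w_0$.
The following lemma is the main step of the paper.

\begin{lemma}\label{lem:boot}
For such an $f$ there is a constant $c$ such that every nondecreasing function
$f'$ with $f'(y)\ge(2J_f(y)\psi(y))^c$ for all $y>0$, and $f'\ge 1$, is
admissible.
\end{lemma}

\begin{proof}
Let $K$ and $\eta$ be the constants of $f$, and put $K'=K^L$. Consider a system
of $(K',\Lambda,D)$-runs with $D\ge\Lambda f'(W/\Lambda)$. Write
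\[
y=W/\Lambda,\qquad u=D/\Lambda,\qquad \varphi=\psi(y),\qquad J=J_f(y),\qquad
r=u^{1/(8L)}.
\]
We may assume $y>u$. By taking $c$ large, we may also assume that $u$ exceeds
any given constant.

\medskip\noindent\emph{Levels and zones.}
Let $y_0=y$ and $y_j=\max\{u,g(y_{j-1})\}$ for $j=1,\ldots,J$, and let
$k_j=\Lambda y_j$. Then $W=k_0\ge k_1\ge\cdots\ge k_J=D$. For each $j$ take a
$2k_j$-cutting $\Cut_j$. It has $O(\varphi W/k_j)$ cells. Divide it into
regions by Lemma~\ref{lem:division}, with parameter $r$. Let $\Sigma$ be the
union of all border cells of all levels, and let
\[
Z_j=\Bigl(\bigcap_{j'\le j}\bigcup\Cut_{j'}\Bigr)\setminus\Sigma .
\]
A \emph{$j$-zone} is a connected component of $Z_j$. The set $Z_j$ contains
every point outside $\Sigma$ of depth at most $2k_j$. A $j$-zone lies in a
unique $j'$-zone for every $j'\le j$. By Lemma~\ref{lem:division}(iii) it also
lies in a single region of $\Cut_j$, so it meets shapes of total weight
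$O(rk_j)$.

We bound the weight of three kinds of runs separately.

\medskip\noindent\emph{Runs that meet $\Sigma$.}
Let $\Delta$ be a border cell of $\Cut_j$. A run that meets $\Delta$, and is
not contained in it, contains an endpoint of a component of the intersection of
its arc with $\Delta$. Such runs weigh $O(k_j)$. For the runs contained in
$\Delta$, keep only the shapes that meet $\Delta$. This does not change any
depth in $\Delta$. After forgetting their intermediate marks these runs are
$(1,\Lambda,c_0\Lambda)$-runs, so by Lemma~\ref{lem:crude} they weigh
$O(\varphi k_j)$. Level $j$ has $O(\varphi W/(k_j\sqrt r))$ border cells. The
runs that meet $\Sigma$ therefore weigh
\begin{equation}
O\bigl(J\varphi^2Wu^{-1/(16L)}\bigr). \label{eq:first}
\end{equation}

For each remaining run we define a tree. A \emph{$j$-block} is a maximal set of
consecutive marks joined by links on which the depth is at most $k_j$. There is
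one $0$-block, and the $J$-blocks are the $K'+1$ single marks. The children of
a $(j-1)$-block are the $j$-blocks that it contains. Call the run \emph{wide}
if some block has more than $K$ children, and \emph{narrow} otherwise.

\medskip\noindent\emph{Wide runs.}
For each wide run, fix a $j$ and a $(j-1)$-block with more than $K$ children.
Choose a mark in each of $K+1$ consecutive children. This gives a
$(K,\Lambda,k_j)$-run on which the depth is at most $k_{j-1}$. It avoids
$\Sigma$, so it lies in the inner cells of one region $\Gamma$ of $\Cut_{j-1}$.

Fix $j$ and $\Gamma$, and keep only the shapes that meet an inner cell of
$\Gamma$. Let $W_\Gamma$ be their total weight. The new runs assigned to
$\Gamma$ form a system for this weighting. Since $y_{j-1}\ge u$ and $u$ is
large,
\[
W_\Gamma/\Lambda\le Cr\,y_{j-1}\le y_{j-1}^{1+1/(4L)} .
\]
Hence $k_j\ge\Lambda g(y_{j-1})\ge\Lambda f(W_\Gamma/\Lambda)$. As $f$ is
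admissible, the system weighs at most $W_\Gamma u^{-\eta}$. Over the regions of
one level, $\sum_\Gamma W_\Gamma=O(\varphi W)$. So the wide runs weigh
\begin{equation}
O\bigl(J\varphi Wu^{-\eta}\bigr). \label{eq:second}
\end{equation}

\medskip\noindent\emph{Narrow runs.}
The tree of a narrow run has more than $K^L$ leaves and at most $K$ children
per node. So some mark $p$ has at least $L$ ancestors with two or more
children. Fix $p$, and a set $T$ of $L$ indices $j\ge1$ for which the
$(j-1)$-block of $p$ is larger than its $j$-block.

For $j\in T$, let $e_j$ be a link that joins the $j$-block of $p$ to another
mark of its $(j-1)$-block. The maximum depth on $e_j$ is in $(k_j,k_{j-1}]$, so
these $L$ links are distinct. Walk from $p$ into $e_j$, and stop at the first
point $q_j$ of depth greater than $k_j$. At most one boundary other than that
of the owner passes through $q_j$, so its depth is at most $k_j+1\le2k_j$. The
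subarc from $p$ to $q_j$ thus lies in the $j$-zone of $p$. Define the
\emph{home} of the run to be the $j$-zone of $p$ for $j=\max T$, together with
this index. The home determines the $j$-zone of $p$ for all $j\in T$.

We first count the homes. Cut every arc at the endpoints of the components of
its intersections with all cells of all levels. We obtain \emph{fragments},
which are single points and open subarcs, of total weight $O(J\varphi W)$. For
each cell, a fragment is either inside it or disjoint from it. So a fragment
meets at most one zone of each level. On the other hand, a home contains a
subarc from $p$ to some $q_j$. This subarc meets the boundary of every shape
that contains $q_j$ but not $p$, and these shapes weigh at least
$D-\Lambda\ge D/2$. Consequently there are $O(J^2\varphi W/D)$ homes.

Next we assign labels. For $j\in T$, call a shape a \emph{candidate} for $e_j$
if it contains $q_j$ and no mark of the run. The candidates weigh at least
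$k_j-(K'+1)\Lambda\ge k_j/2$. They all meet the $j$-zone of $p$, and so carry
an $\Omega(1/r)$ fraction of the weight of the shapes meeting this zone. For
each zone that arises in this way, draw $\lceil Cr\rceil$ shapes independently
from those that meet it, with probabilities proportional to their weights. If
$C$ is large then, with probability at least $1/2$, for every $j\in T$ the
sample of the $j$-zone of $p$ contains a candidate for $e_j$. Fix samples for
which this holds for at least half of the narrow runs, by weight.

For each of these runs keep only $L+1$ marks, including its ends, so that each
new link contains exactly one $e_j$. The sampled candidates, in their order
along the run, form a label. They come from the samples of at most $J$ zones
determined by the home. So each home gives rise to $O((rJ)^L)$ labels. By
Lemma~\ref{lem:label}, the narrow runs weigh
\begin{equation}
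O\Bigl(\frac{J^2\varphi W}{D}\cdot(rJ)^L\cdot\Lambda\Bigr)
=O\bigl(J^{L+2}\varphi Wu^{-7/8}\bigr). \label{eq:third}
\end{equation}

\medskip
Let $\eta'=\frac12\min\{\eta,1/(16L)\}$. The sum of \eqref{eq:first},
\eqref{eq:second} and \eqref{eq:third} is $O(J^{L+2}\varphi^2Wu^{-2\eta'})$,
with an implied constant that does not depend on $c$. Since
$u\ge(2J\varphi)^c$, the sum is at most $Wu^{-\eta'}$ when $c$ is large. Thus
$f'$ is admissible, with constants $K'$ and $\eta'$.
\end{proof}

\subsection{Climbing the hierarchy}

One application of the last two lemmas gives the following, which is all that
the algorithm of Section~\ref{sec:cover} needs.

\begin{lemma}\label{lem:polylog}
There is a constant $c$ such that $f_1(y)=\log^c(y+4)$ is admissible and
$\psi(y)\le f_1(y)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:recurrence} to $f_0$, and bound the inner $\psi$ by
\eqref{eq:kst}. This gives $\psi(n)\le C\psi(Cn^{1-1/(2Lt)})$ for large $n$.
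The argument drops to a constant in $O(\log\log n)$ steps, so
$\psi(n)=\log^{O(1)}n$. For $f_0$ we also have $g(w)=O(w^{1-1/(4L)})$, and
hence $J_{f_0}(y)=O(\log\log y)$. Now apply Lemma~\ref{lem:boot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:union}]
Let $f$ be admissible and at most polylogarithmic. Lemma~\ref{lem:recurrence}
gives $\psi(n)\le C\psi(Cf(n)\psi(n))$ for large $n$. By
Lemma~\ref{lem:polylog} we have $\psi(y)=O(\sqrt y)$, so this inequality
implies $\psi(n)=O(f(n))$. Substituting back,
\[
\psi(n)\le C\psi\bigl(Cf(n)^2\bigr).
\]
Let $G(y)=Cf(y^2)^2$. Suppose that $I(y)\ge1$ is nondecreasing, and that $I(y)$
applications of $G$ take $y$ below a constant. The last recurrence then gives
$\psi(y)=2^{O(I(y))}$. Also $g\le G$ on $[1,\infty)$, so $J_f(y)=O(I(y))$. By
Lemma~\ref{lem:boot}, the function $2^{cI(y)}$ is admissible for a suitable
constant $c$.

For $f=f_1$ we can take $I=O(1+\alpha_3)$. Now let $i\ge3$, and suppose that
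$f=2^{O(1+\alpha_i)}$ is admissible. Then $G$ is also $2^{O(1+\alpha_i)}$. In
particular $G(w)=o(\log w)$, so $G(G(y))\le\alpha_i(y)$ for large $y$. We can
therefore take $I=O(1+\alpha_{i+1})$.

By induction, $\psi(n)=2^{O(1+\alpha_{i+1}(n))}$ for every fixed $i\ge2$.
Finally,
\[
\alpha_{i+1}(n)=1+\alpha_{i+1}(\alpha_i(n))\le\log^*\alpha_i(n)+O(1),
\]
and so $\psi(n)=O(\alpha_i(n))$.
\end{proof}

\section{Multi-cover by shapes without a grid}
\label{sec:cover}

The algorithm alternates two reductions, each of which loses a constant factor.
The first makes the optimum polylogarithmic. The second makes the size of the
instance polylogarithmic. After two rounds, exhaustive search takes polynomial
time.

\subsection{Clustering the shallow points}

The cells of a shallow cutting cluster the shallow points, but on average a
shape may meet more than a constant number of cells. This is the source of the
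superconstant ratio in \cite{CCH12}. We now show that, with somewhat larger
clusters, the average is a constant.

\begin{lemma}\label{lem:cluster}
Consider a weighting of at most $N$ shapes, where $N\ge4$, a number
$\Lambda\ge1$, and a finite set $Q$ of points of depth at most $\Lambda$. In
expected polynomial time one can partition $Q$ into clusters $Q_1,Q_2,\ldots$
with the following property. If $W_j$ is the total weight of the shapes that
contain a point of $Q_j$, then
\[
W_j\le\Lambda\log^{O(1)}N\ \text{ for all }j,\qquad\text{and}\qquad
\sum_jW_j\le C_1W,
\]
where $C_1$ is an integer constant.
\end{lemma}

\begin{proof}
Let $\varphi=f_1(N)$, where $f_1$ is from Lemma~\ref{lem:polylog}. Put
$\Lambda'=c_0\varphi\Lambda$ and $D=\varphi\Lambda'$. If $W\le D$, one cluster
suffices. Otherwise compute a $D$-cutting $\Cut$, with $O(\varphi W/D)$ cells,
and apply Lemma~\ref{lem:division} with $r=\varphi^2$. Assign each point of $Q$
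to a region that has a cell containing it. The points assigned to one region
form a cluster. A region meets shapes of weight $O(rD)$, which proves the first
bound.

For the second bound, we sum $x_o$ over the pairs $(o,\Gamma)$ for which the
shape $o$ contains a point $p$ assigned to the region $\Gamma$. The pairs in
which $o$ meets a border cell of $\Gamma$ contribute
\[
O\bigl(\varphi W/(D\sqrt r)\bigr)\cdot c_0D=O(W).
\]
For any other pair, Lemma~\ref{lem:division}(iii) gives the following.
\begin{itemize}
\item[$(*)$] Every connected subset of $o\cap\bigcup\Cut$ that contains $p$
meets only inner cells of $\Gamma$.
\end{itemize}

For the analysis, take a $(\varphi\Lambda)$-cutting. It has $O(W/\Lambda)$
cells. Their union contains $Q$, and its points have depth at most $\Lambda'$,
so it lies in $\bigcup\Cut$. Let $V$ be the component of this union that
contains $p$.

If $V\subseteq o$, charge the pair to $(o,V)$. By $(*)$, the component $V$
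determines $\Gamma$. As $V$ contains a point of $Q$, the shapes containing $V$
weigh at most $\Lambda$. There are $O(W/\Lambda)$ components, so these pairs
contribute $O(W)$.

Otherwise, follow a path in $V$ from $p$ to a point outside $o$, and stop at
its first point $q$ on $\partial o$. The depth of $q$ is at most $\Lambda'$, so
$q$ lies on a $(\Lambda',D)$-stretch of $o$. The path from $p$ to $q$ and this
stretch form a connected subset of $o\cap\bigcup\Cut$. By $(*)$, the stretch
determines $\Gamma$. Charge the pair to the stretch. Since
$D\ge\Lambda'f_1(W/\Lambda')$, Lemma~\ref{lem:stretch} shows that these pairs
also contribute $O(W)$.
\end{proof}

\subsection{Reducing the optimum}

A \emph{subinstance} has a subset of the points, a subfamily of the shapes, and
possibly smaller demands. Below, a $\rho$-approximation may be randomized, but
it must always return a solution of size at most $\rho$ times the optimum. Here
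$\rho\ge1$ is a constant.

The clustering of Lemma~\ref{lem:cluster} is adapted to a fractional solution
$x$, and an optimal integral solution need not respect it. However, if solving
the clusters separately is expensive, then we obtain a valid inequality that
$x$ violates. This allows us to use the round-or-cut method of Carr et al.\
\cite{CFLP00}.

\begin{lemma}\label{lem:opt}
An instance of size at most $N$, where $N\ge4$, can be approximated within
$O(\rho)$ in expected polynomial time, given a $\rho$-approximation oracle for
its subinstances of optimum at most $\log^cN$. Here $c$ is a constant.
\end{lemma}

\begin{proof}
Fix an integer $k\ge1$, and let $x$ be feasible for \eqref{eq:lp} with
$\sum_ox_o\le k$. We show how to find either a multi-cover of size $O(\rho k)$,
or an inequality that holds for all multi-covers and fails for $x$.

Let $X=\{o: x_o\ge1/4\}$, so that $|X|\le4k$. Let $\dem'(p)$ be the demand that
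remains after selecting $X$. Let $z(p)$ be the depth of $p$ when $x$ is
restricted to $\F\setminus X$. Then $\dem'(p)\le z(p)$. Put $\Lambda=2\ln N$.

Form $R$ by selecting each $o\notin X$ independently with probability $4x_o$.
By the Chernoff bound, a point with $z(p)>\Lambda$ is in fewer than $z(p)$
shapes of $R$ with probability at most $e^{-z(p)}\le N^{-2}$. So with
probability at least $1/2$, we have $|R|\le16k$ and $X\cup R$ satisfies all
such points. Repeat the sampling until this happens.

Apply Lemma~\ref{lem:cluster} to the restricted weighting and to the points
with $z(p)\le\Lambda$. For each cluster $Q_j$, consider the subinstance
$\Inst_j=(Q_j,\F\setminus X,\dem')$. It has a fractional solution of value
$W_j$, so
\[
\opt(\Inst_j)\le(1+\ln N)W_j\le\log^cN .
\]
Let $S_j$ be the solution returned by the oracle. If
$\sum_j|S_j|\le\rho C_1k$, then $X\cup R\cup\bigcup_jS_j$ is a multi-cover of
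size at most $(20+\rho C_1)k$.

Suppose instead that $\sum_j|S_j|>\rho C_1k$. For $o\notin X$, let $a_o$ be the
number of clusters that have a point in $o$. For $o\in X$, let $a_o=0$. If $B$
is any multi-cover, then the shapes of $B\setminus X$ that meet $Q_j$ solve
$\Inst_j$. Hence
\[
\sum_{o\in B}a_o\ \ge\ \sum_j\opt(\Inst_j)\ \ge\ \frac1\rho\sum_j|S_j|\ >\ C_1k .
\]
So the incidence vector $\xi$ of every multi-cover satisfies
$\sum_oa_o\xi_o\ge C_1k+1$. On the other hand,
$\sum_oa_ox_o=\sum_jW_j\le C_1k$.

Now run the ellipsoid method on the constraints of \eqref{eq:lp} together with
$\sum_ox_o\le k$. When a query point satisfies these constraints, use the
procedure above to separate it. The new inequalities have polynomially bounded
integer coefficients. After polynomially many queries, either we obtain a
multi-cover, or the method concludes that the inequalities have no common
solution \cite{GLS88}. The second outcome is impossible if $k\ge\opt$. Try
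$k=1,2,\ldots$ in turn, and return the first multi-cover found. (If all demands
are zero, return the empty family.)
\end{proof}

\subsection{Reducing the size}

The second reduction combines Clarkson's reweighting technique \cite{Cla93}
with sampling of the points. Sampling is used in a similar spirit for maximum
coverage in \cite{BKL12,BCM26}. We use only that $q$ well-behaved shapes split
the points of the plane into $O(q^2)$ classes, according to which of the shapes
contain them. In particular, the dual of the set system $(\Pts,\F)$ has
constant VC dimension, and so the VC dimension $\delta$ of $(\Pts,\F)$ is a
constant too.

\begin{lemma}\label{lem:size}
Consider an instance of size at most $N$, and an integer
$k\ge\max\{\opt,\log N\}$ that exceeds a suitable constant depending on $\rho$.
The instance can be approximated within $8\rho$ in expected time polynomial in
$N$ and $k$, given a $\rho$-approximation oracle for its subinstances of size
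$k^{O(1)}$.
\end{lemma}

\begin{proof}
For each family of at most $\rho k$ shapes, consider the set of points that it
leaves unsatisfied. On any $m$ points the shapes have at most $(m+1)^\delta$
traces, and the unsatisfied set is determined by the multiset of traces of the
family. So these sets have at most $((m+1)^\delta+1)^{\rho k}$ traces on $m$
points, and form a range space of VC dimension $O(k\log k)$. By the $\eps$-net
theorem \cite{HW87}, a sample of $k^3$ points from any distribution on $\Pts$
is a $(1/k)$-net for this range space with probability at least $1/2$.

Give each point multiplicity one, and perform $k^2$ rounds. In a round, sample
$k^3$ points in proportion to their multiplicities. Group the shapes by their
trace on the sample. Keep $k$ shapes from each group, or the whole group if it
is smaller. The sampled points, with their demands, and the kept shapes form a
subinstance of size $k^{O(1)}$. Its optimum is at most $\opt$, because
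$\opt\le k$. The oracle returns a family of at most $\rho\cdot\opt$ shapes that
satisfies the sample. If the sample is a net, this family leaves at most a
$1/k$ fraction of the total multiplicity unsatisfied. Repeat the round until
that is the case. Then record the family, and double the multiplicity of every
point that it leaves unsatisfied.

The final total multiplicity is at most $N(1+1/k)^{k^2}\le2^{3k}$. So each
point is left unsatisfied by at most $3k$ of the $k^2$ recorded families.

The recorded families contain at most $\rho k^3$ shapes in all. Whether one of
them satisfies a point depends only on which of these shapes contain the point,
and on its demand, which is at most $k$. There are thus $O(k^7)$ types of
points. Eight recorded families, chosen independently at random, all fail on a
given type with probability at most $(3/k)^8$. For large $k$, the union bound
shows that there are eight families such that every point is satisfied by one
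of them. We find them by enumeration, and return their union.
\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{thm:cover}
Fix $s$ and $t$. Consider an instance of minimum cardinality multi-cover in the
plane, with arbitrary demands, whose family of shapes is well behaved with
parameter $s$ and has no $t$-grid. In expected polynomial time, one can compute
a multi-cover of size $O(\opt)$. The constant depends only on $s$ and $t$.
\end{theorem}

\begin{proof}
Let $N$ be the size of the instance. Lemmas~\ref{lem:opt} and~\ref{lem:size}
together reduce it to subinstances of size $\log^{O(1)}N$, with polynomially
many calls in expectation and the loss of a constant factor. The shapes of a
subinstance are again well behaved and have no $t$-grid. Apply the two lemmas
once more, to each of these subinstances. We are left with subinstances of size
$(\log\log N)^{O(1)}=O(\log N)$, which we solve exactly by trying all
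subfamilies. Every random step is repeated until its outcome has been verified,
so the bound on the size of the solution always holds.
\end{proof}

\section{Applications}

To apply Theorems~\ref{thm:union} and~\ref{thm:cover} to a class of shapes, any
subquadratic bound on its union complexity will do. All the families below are
planar and are assumed to be well behaved, and in particular in general
position.
\begin{itemize}
\item For fat triangles, unweighted set cover and multi-cover have an $O(1)$
approximation, in place of $O(\log\log^*\opt)$ \cite{CCH12,ABES14}. The union
complexity is $O(n\,\alpha_i(n))$ for every fixed $i$, in place of
$O(n\log^*n)$ \cite{ABES14}.

\item The same two bounds hold for locally fat shapes of constant description
complexity, such as ellipses of bounded aspect ratio with arbitrary sizes and
orientations. The bounds from \cite{CCH12,ABES14} are $O(\log^*\opt)$ and
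$n2^{O(\log^*n)}$.

\item Unweighted multi-cover has an $O(1)$ approximation whenever the union
obeys a Davenport--Schinzel bound of constant order. An example is a family of
convex shapes with a common interior point.

\item Suppose that the shapes have costs. The algorithm of Bansal and Pruhs
\cite{BP16} has ratio $O(1+\log\psi(|\F|))$. By Theorem~\ref{thm:union}, for
families with no $t$-grid this is $O(\alpha_i(|\F|))$ for every fixed $i$.
\end{itemize}

\section{Conclusions}

For well-behaved shapes in the plane, excluding a single grid forces an almost
linear union, and allows a constant-factor approximation for unweighted
multi-cover. Both facts have the same source: along a typical boundary, the
depth swings between shallow and deep only a constant number of times.

Several questions remain. We do not obtain a constant ratio when the shapes
have arbitrary costs, because Lemma~\ref{lem:cluster} does not control how
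often an individual expensive shape is split. It would also be interesting to
know whether the union complexity of a family with no $t$-grid is always at
most $n2^{\alpha(n)^{O(1)}}$, as it is for Davenport--Schinzel sequences.
Finally, our proofs use planar separators. Does near-linear union complexity
imply a constant ratio in three dimensions as well?

\end{document}
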